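\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,microtype,booktabs,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K}
\newcommand{\B}{\mathbb B}
\newcommand{\D}{\mathcal D}
\newcommand{\w}{\mathbf w}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\operatorname{Regret}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\tT}{\widetilde\Theta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Strong Adaptivity in\\ Online Convex Optimization with Dueling Feedback}
\author{Claude}
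\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online convex optimization with dueling feedback, the learner queries two points per round, pays for both, and sees one noisy preference bit. \citet{lu2026} bound the regret on every interval by $\mathcal O(T^{3/4})$, however short the interval, and trace this dependence on the horizon $T$ to their single exploration radius. We determine, up to logarithmic factors, how much of the dependence can be removed. The best guarantee of the form $\Gamma_Tn^{3/4}$ for all interval lengths $n$ has $\Gamma_T=T^{1/20}$, and an efficient first-order algorithm attains it. If static regret must stay at $T^{3/4}$, the optimal interval regret is $\min\{n,\,n^{3/4}+T^{1/8}\sqrt n\}$, so strong adaptivity is free down to length $\sqrt T$ and no further. Both facts follow from matching lower and upper bounds on the full trade-off between interval lengths, which we also obtain for links with a bounded third derivative and for strongly convex losses. Learners that explore on spheres have a strictly worse trade-off, whatever radii they use, and we determine it as well. In the two smooth settings where ellipsoids give static regret $T^{2/3}$ and $\sqrt T$, the best that spheres can give is $T^{5/7}$ and $T^{3/5}$.
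\end{abstract}

\section{Introduction}

Systems that learn from pairwise preferences run for a long time under changing conditions. A guarantee over the whole horizon can hide long stretches of poor decisions, so one also asks for small regret on every interval \citep{hazan2009}. With full information this costs almost nothing. One algorithm has regret $\tO(\sqrt n)$ on the intervals of every length $n$, a property called \emph{strong adaptivity} \citep{daniely2015}.

\citet{lu2026} study adversarial convex losses observed through one comparison per round. Their Duel-To-First-Order (DTFO) wrapper compares antipodal points of a small sphere and passes a gradient estimate to a first-order method. Its regret on every interval is $\mathcal O(T^{3/4})$ for convex losses and $\tO(T^{2/3})$ for strongly convex losses. For smooth losses and a link with bounded third derivative, they replace spheres by ellipsoids and obtain static regret $\tO(T^{2/3})$, or $\tO(\sqrt T)$ under strong convexity. Their Remark~1 notes that the interval bounds scale with $T$ because one radius serves the whole run, and that tuning the radius to each interval says nothing about a single run. This leaves a question:
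\begin{center}
\emph{How small can dueling regret be on all intervals at once, and do many radii suffice to get there?}
\end{center}
Earlier results point in opposite directions. With bandit feedback, static regret $\tO(\sqrt T)$ rules out regret $\tO(\sqrt n)$ at every length $n=T^\theta$, $0<\theta<1$ \citep{daniely2015}. With extra queries that are free of charge, strong adaptivity returns \citep{lu2024}. We show that dueling feedback falls strictly between these cases.

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{The full trade-off between interval lengths} (Sections~\ref{sec:lower} and~\ref{sec:upper}). For the exponents $(a,b)$ of Table~\ref{tab:main}, define
\begin{equation}\label{eq:psi}
\psi_q(n)=\min\bigl\{1,\ q+n^{-a}+(qn)^{-b}\bigr\},\qquad q>0.
\end{equation}
For every learner there is a $q$ such that, for all $n$, its worst regret on intervals of length at most $n$ is $\Omega(n\psi_q(n))$ (Theorem~\ref{thm:lower}). For every $q$, some learner has regret $\tO(n\psi_q(n))$ for all $n$ in one run (Theorem~\ref{thm:upper}).

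\item \textbf{The limits of spherical exploration} (Section~\ref{sec:rates}). The same two theorems hold, with a smaller $b$, for the class of learners that duel on spheres. This class contains DTFO with any base algorithm and any rule for changing the radius. None of its members can match the ellipsoidal rates of \citet{lu2026}.

\item \textbf{An efficient multi-radius wrapper} (Section~\ref{sec:efficient}). Algorithm~\ref{alg:multi} uses $\mathcal O(\log T)$ radii and one duel per round. It attains the spherical trade-off for convex losses and links of bounded curvature. In particular it attains the bound $\tO(T^{1/20}n^{3/4})$, which is optimal among all learners.
\end{itemize}

\paragraph{Technical Novelty.}
\begin{itemize}
\item \textbf{The cost of a test.} We build pairs of environments whose comparison signal stops growing once the duel exceeds a small width (Lemma~\ref{lem:pair}). The number of duels needed to separate them gives $a$. The regret paid for those duels gives $b$, and only this second quantity depends on the exploration geometry.
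\item \textbf{A weighted information argument.} We weight the entropy of each interval according to its length, which lets one learner work at all accuracies simultaneously. The resulting one-round inequality must hold against an arbitrary prediction of the bit (Lemma~\ref{lem:round}). A chain of spheres simulates a general duel, so one proof covers both kinds of learner (Lemma~\ref{lem:probe}).
\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{@{}llllll@{}}
\toprule
\textbf{Setting}&\textbf{Learners}&$(a,b)$&\textbf{Static}&\textbf{Strongly adaptive}&\textbf{Length $n$, static optimal}\\
\midrule
(C2) Convex, $|\rho''|\le M$&General&$(1/4,1/2)$&$T^{3/4}$&$T^{1/20}n^{3/4}$&$n^{3/4}+T^{1/8}n^{1/2}$\\
&Spherical&$(1/4,1/3)$&$T^{3/4}$&$T^{1/20}n^{3/4}$&$T^{1/12}n^{2/3}$\\
\addlinespace
(C3) Convex, $|\rho'''|\le M_3$&General&$(1/3,2/3)$&$T^{2/3}$&$T^{1/12}n^{2/3}$&$n^{2/3}+T^{2/9}n^{1/3}$\\
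&Spherical&$(1/3,2/5)$&$T^{5/7}$&$T^{1/12}n^{2/3}$&$T^{4/35}n^{3/5}$\\
\addlinespace
(SC) Strongly convex&General&$(1/2,1)$&$T^{1/2}$&$T^{1/6}n^{1/2}$&$T^{1/2}$\\
&Spherical&$(1/2,2/3)$&$T^{3/5}$&$T^{1/6}n^{1/2}$&$T^{4/15}n^{1/3}$\\
\bottomrule
\end{tabular}
\caption{Optimal rates, each tight up to logarithmic factors. The fifth column is the best bound of the form $\Gamma_Tn^{1-a}$ valid for all interval lengths $n$. The last column, capped at $n$, is the best interval regret of a learner that attains the static rate of its row. The lower bounds use smooth losses, and the upper bounds do not need smoothness.}
\label{tab:main}
\end{table}

\section{Preliminaries}

\paragraph{Online Setup and Assumptions.}
We use the model of \citet{lu2026}. The domain $\K\subset\mathbb R^d$ is compact and convex, contains the unit ball $\B_d$, and has diameter $D$. Convex $G$-Lipschitz losses $f_1,\dots,f_T$ are fixed before play begins. Let $\ell_T=1+\log T$. A tilde hides powers of $\ell_T$, and problem parameters are held fixed unless displayed. The vectors $U$ and $V$ are uniform on the unit sphere and the unit ball, respectively.

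\paragraph{Dueling Feedback.}
In round $t$ the learner queries $\w_t=(w_t^+,w_t^-)\in\K^2$ and receives $o_t\in\{-1,1\}$ with conditional mean $\rho(f_t(w_t^+)-f_t(w_t^-))$. The link $\rho:\mathbb R\to[-1,1]$ is odd, with $\rho'(0)=-\gamma<0$. We consider three settings.
\begin{itemize}
\item[(C2)] $|\rho''|\le M$ on $[-2G,2G]$. This is Assumption~1 of \citet{lu2026}.
\item[(C3)] In addition, $\rho$ is $C^3$ there with $|\rho'''|\le M_3$. This is the link condition of their Section~5.
\item[(SC)] The link is as in (C2), and the losses are $\sigma$-strongly convex with $\sigma>0$.
\end{itemize}
Put $k=3$ in (C3) and $k=2$ otherwise, and let $M_2=M$. Taylor's theorem and oddness give
\begin{equation}\label{eq:taylor}
|\rho(z)+\gamma z|\le M_k|z|^k,\qquad |z|\le2G.
\end{equation}
An \emph{instance} is a link and a loss sequence allowed by the setting. The learner may know the link.

\begin{definition}[Spherical learner]
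A learner is \emph{spherical} if in each round it selects a center $w_t$ and a radius $\delta_t\ge0$ with $w_t+\delta_t\B_d\subseteq\K$, then draws a fresh uniform direction $U_t$ and queries $w_t\pm\delta_tU_t$. The center and radius may depend arbitrarily on the past and on internal randomness. A \emph{general} learner may query any pair.
\end{definition}

\paragraph{Regret.}
Write $f(\w)=(f(w^+)+f(w^-))/2$. For an interval $I$ and fixed comparators $u_t\in\K$, let
\[
\Reg((u_t),I)=\E\sum_{t\in I}\bigl(f_t(\w_t)-f_t(u_t)\bigr).
\]
The adaptive regret $\Reg_A(I)$ is the maximum over constant comparators, and the static regret is $\Reg_S(T)=\Reg_A([1,T])$. The \emph{profile} $\phi(n)$ of a learner is the supremum of $\Reg_A(I)$ over instances and intervals with $|I|\le n$.

\paragraph{Exponents.}
For $\eps\in(0,1]$, let $\tau(\eps)=\eps$ in (C2) and $\tau(\eps)=\sqrt\eps$ in (C3) and (SC). The exponents of Table~\ref{tab:main} satisfy $a\le b\le1$ and, with $\tau=\tau(\eps)$,
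\begin{equation}\label{eq:exponents}
\eps^{1/a}=\tau^{2k},\qquad
\eps^{1/b}=\begin{cases}\tau^k&\text{for general learners},\\ \tau^{2k-1}&\text{for spherical learners}.\end{cases}
\end{equation}

\begin{remark}[Reading the exponents]
An improvement of size $\eps$ is best detected by duels of width $\tau$. They carry a signal of size $\tau^k$, so a test takes $\tau^{-2k}=\eps^{-1/a}$ rounds. Each duel costs $\tau^k$ if its direction can be chosen and $\tau$ if it cannot, so a test costs $\eps^{-1/b}$. In $n$ rounds with budget $qn$, this allows accuracy $n^{-a}+(qn)^{-b}$.
\end{remark}

\section{Lower Bound Framework}\label{sec:lower}

Section~\ref{sec:pair} constructs two environments that are costly to separate, and Section~\ref{sec:lowerthm} hides one inside the other. Appendix~\ref{app:lower} has the full proofs. Throughout this section $\K=[-1,1]^2$, $G=M=M_3=1$, $\gamma=1/4$ and, in (SC), $\sigma=1/8$.

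\subsection{Hard pairs of environments}\label{sec:pair}

For a finitely supported law $\D_z$ on losses, define its mean loss, mean feedback and gap by
\begin{equation}\label{eq:means}
f_z=\E_{f\sim\D_z}f,\qquad F_z(\w)=\E_{f\sim\D_z}\,\rho\bigl(f(w^+)-f(w^-)\bigr),\qquad \gap_z(\w)=f_z(\w)-\min_\K f_z .
\end{equation}

\begin{lemma}[Hard pair]\label{lem:pair}
Fix a row of Table~\ref{tab:main} and $\eps\in(0,1]$. There are an allowed link and two laws $\D_\pm$ on allowed $1$-smooth losses such that, at every pair the learner can query, $|F_\pm|\le1/2$ and
\[
\gap_++\gap_-\ge\frac\eps{20},\qquad (F_+-F_-)^2\le\min\bigl\{\eps^{1/a},\ 16\,\eps^{1/b}\gap_+\bigr\}.
\]
\end{lemma}

\begin{proof}[Proof outline]
In (C2) and (C3), take $\rho(z)=-\frac z4(1+z^2/\tau^2)^{-\eps/2}$, which is nearly homogeneous of degree $1-\eps$ for $|z|\gg\tau$. A random slope $\xi$ with $\E[\xi|\xi|^{-\eps}]=0$ is then nearly invisible to wide duels, although $\E\xi$ has order $\eps$. In (SC), add $\pm\tau^2\sin(w_1/\tau)$ to a quadratic. In both cases a known slope in the second coordinate puts the minimizer on an edge of $\K$, so a sphere of radius $\delta$ costs $\Omega(\delta)$.
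\end{proof}

\subsection{Unified interval regret lower bound}\label{sec:lowerthm}

\begin{theorem}[Interval regret lower bound]\label{thm:lower}
There is an absolute constant $c>0$ with the following property in each row of Table~\ref{tab:main}. Let $q>0$, and suppose a learner has $\Reg_S(T)\le qT$ on every instance. Then for every $1\le n\le T$ there are an instance with $1$-smooth losses and an interval $I$ of length $n$ such that
\begin{equation}\label{eq:lower}
\Reg_A(I)\ge c\,n\min\bigl\{1,\ n^{-a}+(qn)^{-b}\bigr\}.
\end{equation}
Moreover, every learner satisfies $\phi(n)\ge\frac c2\,n\,\psi_q(n)$ for all $n\le T$, where $q=\phi(T)/T$. Both claims remain true if all instances are restricted to $1$-smooth losses.
\end{theorem}

\begin{proof}[Proof outline]
Under $\D_+$, some block of $n$ rounds has regret at most $2qn$. Switch to $\D_-$ on that block. By Lemma~\ref{lem:pair}, the divergence between the two transcripts is $\mathcal O(\min\{n\eps^{1/a},qn\eps^{1/b}\})$. While this is small, one of the environments has regret $\Omega(\eps n)$ on the block.
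\end{proof}

\paragraph{Scope of the construction.}
In (C2) and (C3) the hard link depends on $n$ and $q$, so these bounds are minimax over the link class, for which the guarantees of \citet{lu2026} are uniform. In (SC) the link is the fixed Bradley--Terry link $-\tanh(z/4)$, and the loss changes at most twice.

\section{Matching Upper Bounds}\label{sec:upper}

Section~\ref{sec:probe} estimates loss differences, and Section~\ref{sec:weighted} combines the estimates across accuracies. Appendix~\ref{app:upper} has the full proofs. The domain and parameters are now arbitrary. By rescaling the losses and the argument of the link, we assume in all upper bounds that $GD=1$. Let $\Lambda=C_0d^8\ell_T$, where $C_0$ is a sufficiently large constant depending only on $D,\gamma,M_k$ and, in (SC), $\sigma$.

\subsection{Local probes}\label{sec:probe}

\begin{lemma}[Probe]\label{lem:probe}
Let $(\Lambda^4T)^{-1}\le r\le1/2$ and let $x,y\in\K$ satisfy $\|x-y\|\le r$. There are a random pair $\w$ with $\|w^+-w^-\|\le1$ and a random weight $\omega$ with $|\omega|\le\Lambda$ such that, for every allowed loss $f$,
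\[
\bigl|\E\bigl[\omega\,\rho(f(w^+)-f(w^-))\bigr]-\bigl(f(x)-f(y)\bigr)\bigr|\le\Lambda r^k.
\]
One may take $\w=(x,y)$. Alternatively, one may take a spherical duel for which $f(\w)\le f(y)+3r$ always holds.
\end{lemma}

\begin{proof}[Proof outline]
The first choice is \eqref{eq:taylor}. For the second, perturb $x$ by independent ball variables of doubling radii, move to $y$, and remove the perturbations in reverse order. Each step translates a ball by a multiple of its own radius, and one spherical duel estimates the resulting change.
\end{proof}

\subsection{Weighted information and interval regret}\label{sec:weighted}

Fix $q\in[1/T,1]$ and define the nondecreasing function
$\eta(\eps)=\Lambda^{-17}\min\{\eps^{1/a-1},\,q\,\eps^{1/b-1}\}$.

\begin{lemma}[One-round inequality]\label{lem:round}
Let $\mu$ be a distribution on finitely many hypotheses $z$. Each has a comparator $u_z\in\K$, an accuracy $\eps_z\in[q,1]$, and a law $\D_z$ on allowed losses, with $f_z,F_z$ as in \eqref{eq:means}. Let $m$ be any bounded measurable function of the pair. There is a random pair $\w$ with $\|w^+-w^-\|\le1$, spherical in the spherical rows, such that
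\[
\sum_z\mu_z\,\E\left[f_z(\w)-f_z(u_z)-8\eps_z-\frac{(F_z(\w)-m(\w))^2}{2\eta(\eps_z)}\right]\le0.
\]
\end{lemma}

\begin{proof}[Proof outline]
Let $x_0$ minimize the mean loss of the hypotheses whose $\eps_z$ is at most twice the average. If the pair $(x_0,x_0)$ fails, many hypotheses improve on $x_0$ by some $\Delta\ge\eps_z$. By convexity they improve on it by about $\tau^k$ within distance $\tau=\tau(\Delta)$. The exploration theorem of \citet{bubeck2016}, applied to this neighborhood, gives a point where they stand out by more than the link error. Probing that point earns more weighted information than it costs.
\end{proof}

\begin{theorem}[Interval regret upper bound]\label{thm:upper}
In each row of Table~\ref{tab:main}, for every $T$ and $q>0$, there is a learner of the stated type such that, on every instance and every interval $I$,
\[
\Reg_A(I)\le2\Lambda^{18}\,|I|\,\psi_q(|I|).
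\]
\end{theorem}

\begin{proof}[Proof outline]
By minimax duality, the losses and a hypothesis $z=(I,u)$ may be drawn from a known prior. Set $\eps_z=\psi_q(|I|)$. Lemma~\ref{lem:round} charges the regret in excess of $8\eps_z$ per round to the decrease of the weighted posterior entropy $\sum_z\eta(\eps_z)^{-1}p_t(z)\log(1/p_t(z))$. Finally, $\eta(\eps_z)^{-1}\le\Lambda^{17}|I|\eps_z$ whenever $\eps_z<1$.
\end{proof}

\paragraph{Why the prediction is arbitrary.}
In round $t$ only the hypotheses with $t\in I$ incur regret, but all hypotheses contribute to the predicted mean $m$ of the bit. Hence $m$ need not be the average of the $F_z$ in Lemma~\ref{lem:round}. The heavily weighted hypotheses serve as the reference instead, because any disagreement between them and $m$ already yields a large amount of weighted information.

\section{Consequences: Optimal Rates and an Efficient Algorithm}

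Section~\ref{sec:rates} derives Table~\ref{tab:main}. The learner of Theorem~\ref{thm:upper} is nonconstructive, and Section~\ref{sec:efficient} gives an explicit one for the spherical row of (C2). Appendix~\ref{app:cons} has the proofs.

\subsection{Static, strongly adaptive, and intermediate rates}\label{sec:rates}

In the next three statements, the lower bounds refer to the domain and parameters of Section~\ref{sec:lower}.

\begin{corollary}[Price of strong adaptivity]\label{cor:price}
The smallest $\Gamma_T$ for which some learner has $\Reg_A(I)\le\Gamma_T|I|^{1-a}$ on all instances and intervals is $\tT(T^{a^2/(1+a)})$. This is $\tT(T^{1/20})$ in (C2), $\tT(T^{1/12})$ in (C3), and $\tT(T^{1/6})$ in (SC).
\end{corollary}

\begin{corollary}[Spheres cannot replace ellipsoids]\label{cor:static}
The minimax static regret is $\tT(q_*T)$, where $q_*=\max\{T^{-a},T^{-b/(1+b)}\}$. For spherical learners this is $\tT(T^{5/7})$ in (C3) and $\tT(T^{3/5})$ in (SC), with or without smoothness.
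\end{corollary}

The hard instances here meet all the assumptions of the ellipsoidal algorithm of \citet{lu2026}, whose regret on them is $\tO(T^{2/3})$ and $\tO(\sqrt T)$.

\begin{corollary}[Interval regret at the optimal static rate]\label{cor:profile}
Among learners with static regret $\tO(q_*T)$, the optimal profile is $\tT(n\psi_{q_*}(n))$, and one learner attains it for all $n$. For general learners in (C2) it is, up to logarithmic factors,
\[
n\quad\text{for }n\le T^{1/4},\qquad T^{1/8}\sqrt n\quad\text{for }T^{1/4}\le n\le T^{1/2},\qquad n^{3/4}\quad\text{for }n\ge T^{1/2}.
\]
For spherical learners in (C2) it is $\tT(\min\{n,T^{1/12}n^{2/3}\})$.
\end{corollary}

Thus varying the radius removes part of the horizon dependence noted by \citet{lu2026}, choosing the direction removes more, and no method removes the rest. At $n=\sqrt T$, where an $\mathcal O(T^{3/4})$ bound says nothing, the optimal regret is $T^{5/12}$ for spherical learners and $T^{3/8}$ for general learners.

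\subsection{A multi-radius wrapper}\label{sec:efficient}

Algorithm~\ref{alg:multi} runs one gradient-descent expert per radius. Each duel serves a single expert, at that expert's radius. It estimates either the expert's gradient or its advantage over the current mixture. With $GD=1$, let
\[
N=\lceil\log_2(2T)\rceil,\quad \kappa=2+\frac{2MG^2D}\gamma,\quad H=\kappa+2+\frac{dD}{2\gamma},\quad \delta_i=2^{-i},\quad \eta_i=\frac{q\,\delta_i^2}{24NH^2}\quad(1\le i\le N).
\]

\begin{algorithm}[ht]
\caption{Multi-radius dueling wrapper}\label{alg:multi}
\begin{algorithmic}[1]
\Require Budget $0<q\le1/2$.
\State Set $x_i=0$ and $W_i=1$ for $i=1,\dots,N$.
\For{$t=1,\dots,T$}
\State For all $i$, set $\lambda_i=\eta_iW_i/\sum_j\eta_jW_j$, $p_i=(1-q)\lambda_i+q/N$, $g_i=0$, $h_i=0$. Set $\bar\delta=\sum_i\lambda_i\delta_i$.
\State Draw $\iota\sim p$, $j\sim\lambda$ and a fair coin, independently.
\State On heads let $v=x_\iota$. On tails draw $v$ uniformly from the segment $[x_\iota,x_j]$.
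\State Query $(1-\delta_\iota)v\pm\delta_\iota U_t$, observe $o_t$, and set $\widehat g=-(1-\delta_\iota)\,d\,o_tU_t/(2\gamma\delta_\iota)$.
\State On heads set $g_\iota=2\widehat g/p_\iota$. On tails set $h_\iota=2\ip{\widehat g}{x_j-x_\iota}/p_\iota$.
\State For all $i$, set $y_i=h_i+\frac12\eta_iD^2\|g_i\|^2+\bar\delta-(\kappa+1)\delta_i-q$.
\State For all $i$, update $W_i\gets1+W_i\exp(\eta_iy_i)$ and $x_i\gets\Pi_\K(x_i-\eta_iD^2g_i)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Regret of the multi-radius wrapper]\label{thm:multi}
In (C2), for every interval $I$ of length $n$ and every fixed comparator sequence with path length $P$ on $I$, Algorithm~\ref{alg:multi} satisfies
\[
\Reg((u_t),I)=\mathcal O\!\left(qn+\Bigl(\frac{d^2\ell_T(\ell_T+P/D)}{q}\Bigr)^{1/3}n^{2/3}\right).
\]
\end{theorem}

\begin{proof}[Proof outline]
The importance weights make $\|g_i\|$ large for a neglected expert, and the second term of $y_i$ cancels the resulting gradient-descent error. The terms in $\bar\delta$ and $\delta_i$ pay for exploration and link bias, and $-q$ pays for the second moments. Hence $\sum_iW_i$ grows at most linearly in expectation, which bounds the sum of the scores $y_i$ over every interval.
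\end{proof}

Regret never exceeds $n$, so $q=T^{-1/5}/2$ gives the optimal bound $\tO(T^{1/20}n^{3/4})$ of Corollary~\ref{cor:price}. The choice $q=T^{-1/4}/2$ gives the optimal spherical profile of Corollary~\ref{cor:profile}. The same run has dynamic regret $\tO(T^{3/4}(1+P/D)^{1/3})$ without knowing $P$, compared with $\mathcal O(T^{3/4}\sqrt{1+P/D})$ in \citet{lu2026}. We do not claim that this last dependence on $P$ is optimal.

\section{Conclusion}

The interval regret attainable from duels is governed by two quantities, the length of a test and its cost. They determine every optimal profile up to logarithmic factors, for general and for spherical exploration. Three matters are not settled here: an efficient algorithm for the other five rows of Table~\ref{tab:main}, the optimal dependence on $d$, and the profile for merely convex losses under one fixed link.

\appendix

\section{Related Works}

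\paragraph{Dueling over Convex Domains.}
\citet{yue2009} and \citet{kumagai2017} treat a fixed objective, and \citet{lu2022} track changing utilities under preference regret. The model and the bounds examined here are those of \citet{lu2026}. It is known that averaging nonlinear comparisons over a heterogeneous population can misrepresent average utility \citep{golz2025,aiyer2026}. Lemma~\ref{lem:pair} uses this effect on a continuous domain, where the learner can weaken it by narrowing the duel.

\paragraph{Strongly Adaptive Regret.}
The closest lower bound is due to \citet{daniely2015}: a bandit algorithm with static regret $qT$ has linear regret on some interval of length $\Omega(1/q)$. We borrow their device of altering a poorly explored block, and their conclusion corresponds to the range $n\le1/q$ of \eqref{eq:lower}. The range $n>1/q$, where the exponent $b$ appears, needs Lemma~\ref{lem:pair}. \citet{aggarwal2026} also passes from full-horizon regret to a hard interval by a testing argument, obtaining a logarithmic price under heavy-tailed noise. \citet{lu2024} achieve strong adaptivity with additional uncharged value queries. \citet{hadiji2019} finds a one-parameter family of optimal rates for a different problem, adaptation to unknown smoothness.

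\paragraph{Bandit Convex Optimization.}
With value feedback, static regret $\tO(\sqrt T)$ is attainable \citep{bubeck2016,bakhtiari2026}. Our use of minimax duality and information follows \citet{russo2016} and \citet{bubeck2015}. Steps 1 and 2 in the proof of Lemma~\ref{lem:round} adapt the two-point strategy of \citet{bubeck2016}. \citet{hu2016} prove lower bounds for methods that see only a biased gradient oracle. Our spherical bounds restrict the queries instead, and allow any processing of the bits. Algorithm~\ref{alg:multi} builds on learning-rate-weighted aggregation \citep{daniely2015,koolen2015} and on the use of a bonus to offset importance weighting when combining bandit algorithms \citep{agarwal2017,luo2022}.

\section{Proofs for the Lower Bound}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:pair}}

\begin{proof}
Let $\tau=\tau(\eps)$. For a pair, let $\bar w=(w^++w^-)/2$ and $h=(w_1^+-w_1^-)/2$, where subscripts denote coordinates. In each setting we verify $|F_\pm|\le1/2$, $\gap_++\gap_-\ge\eps/20$, and
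\begin{equation}\label{eq:three}
|F_+-F_-|\le\tau^{k-1}\min\{|h|,\tau\},\qquad
\gap_+\ge\frac{\tau^{k-2}\min\{|h|,\tau\}^2}{16},\qquad
\gap_+\ge\frac{1+\bar w_2}4.
\end{equation}
These suffice. The first inequality gives $(F_+-F_-)^2\le\tau^{2k}$, and the first two give $(F_+-F_-)^2\le16\tau^k\gap_+$. A spherical duel of radius $\delta$ has $|h|\le\delta\le1+\bar w_2$, so the first and third give $(F_+-F_-)^2\le\tau^{2k-1}|h|\le4\tau^{2k-1}\gap_+$. Now use \eqref{eq:exponents}.

\paragraph{The link in (C2) and (C3).}
Here $\tau^{k-1}=\eps$. Let $\chi(s)=s(1+s^2)^{-\eps/2}$ and $\rho(z)=-\frac\tau4\chi(z/\tau)$, clipped to $[-1,1]$. On $[-2,2]$ we have $|\rho|\le1/2$, so clipping is inactive there. With $v=1+s^2$,
\begin{align*}
\chi'(s)&=v^{-\eps/2}\bigl[(1-\eps)+\eps v^{-1}\bigr],\\
\chi''(s)&=-\eps s\,v^{-\eps/2}\bigl[(1-\eps)v^{-1}+(2+\eps)v^{-2}\bigr],\\
\chi'''(s)&=-\eps v^{-\eps/2}\bigl[(1-\eps)v^{-1}+(2+\eps)v^{-2}\bigr]
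+\eps(2+\eps)s^2v^{-\eps/2}\bigl[(1-\eps)v^{-2}+(4+\eps)v^{-3}\bigr].
\end{align*}
Since $|s|/v\le1/2$, we get $|\chi''|\le3\eps/2$. The two terms of $\chi'''$ have opposite signs and magnitudes at most $3\eps$ and $15\eps/4$, so $|\chi'''|\le4\eps$. Thus on $[-2,2]$ the link is odd and strictly decreasing, with $\rho'(0)=-1/4$, $|\rho''|\le\eps/\tau\le1$ and $|\rho'''|\le\eps/\tau^2$. The last bound equals $1$ in (C3).

\paragraph{The losses in (C2) and (C3).}
Let $\xi=2$ with probability $p=1/(1+2^{1-\eps})\in[1/3,1/2]$, and $\xi=-1$ otherwise. Then $1-p=2p\,2^{-\eps}$ and $\E\xi=2p(1-2^{-\eps})\ge\eps/3$. Under $\D_\pm$, the loss is $w\mapsto w_2$ with probability $1/2$ and $w\mapsto\pm\xi w_1/2$ otherwise. These losses are linear and $1$-Lipschitz, and their differences lie in $[-2,2]$. Hence $|F_\pm|\le1/2$. By oddness, with $y=4h^2/\tau^2$,
\[
F_+-F_-=\E\rho(\xi h)=-\frac{ph}2\Bigl[(1+y)^{-\eps/2}-(4+y)^{-\eps/2}\Bigr].
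\]
By the mean value theorem the bracket lies between $0$ and $3\eps/(2(1+y))$. Therefore $|F_+-F_-|\le\eps|h|/(1+y)\le\eps\min\{|h|,\tau\}$. Finally,
\[
\gap_\pm=\frac{1+\bar w_2}2+\frac{\E\xi}4\,(1\pm\bar w_1).
\]
The gaps sum to at least $\eps/6$. Feasibility gives $|h|\le1+\bar w_1$, so $\gap_+\ge\tau^{k-1}|h|/12$. This proves \eqref{eq:three}.

\paragraph{The construction in (SC).}
Here $k=2$ and $\tau^2=\eps$. Take $\rho(z)=-\tanh(z/4)$, which satisfies the link conditions of both (C2) and (C3). Let $\D_\pm$ be the point mass at
\[
f_\pm(w)=\tfrac18\bigl[w_1^2+(w_2+2)^2\pm\tau^2\sin(w_1/\tau)\bigr].
\]
The Hessian has eigenvalues in $[1/8,3/8]$, and the gradient has norm at most $\sqrt{45}/8<1$. Loss differences are at most $11/8$, so $|F_\pm|\le1/2$. Since $\rho$ is $\frac14$-Lipschitz,
\[
|F_+-F_-|\le\frac{\tau^2}{16}\bigl|\sin(w_1^+/\tau)-\sin(w_1^-/\tau)\bigr|\le\tau\min\{|h|,\tau\}.
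\]
Strong convexity gives $\gap_+\ge f_+(\w)-f_+(\bar w)\ge h^2/16$. Since $f_+$ is a sum of functions of the two coordinates, $\gap_+\ge f_+(\bar w)-\min f_+\ge((\bar w_2+2)^2-1)/8\ge(1+\bar w_2)/4$. Lastly, $f_++f_-\ge1/4$ on $\K$, while
\[
\min f_\pm\le f_\pm(\mp\tau/2,-1)=\tfrac18\bigl[1+\tau^2(\tfrac14-\sin\tfrac12)\bigr]\le\tfrac18-\tfrac\eps{40}.
\]
So the gaps sum to at least $\eps/20$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Apply Lemma~\ref{lem:pair} with
\[
\eps=\min\bigl\{1,\ \max\{(100n)^{-a},(100qn)^{-b}\}\bigr\}.
\]
Then $n\eps^{1/a}\le1/100$ or $qn\eps^{1/b}\le1/100$.

Let $\mathbb P_+$ be the law of the transcript (internal randomness, pairs and bits) when all losses are drawn in advance, independently from $\D_+$. Since $f_t$ is independent of $\w_t$, the expected regret against a minimizer of $f_+$ is $\E_+\sum_t\gap_+(\w_t)$. It is at most $qT$, because the assumed bound holds for each realized loss sequence. The gaps are nonnegative, and there are $\lfloor T/n\rfloor\ge T/(2n)$ disjoint blocks of length $n$. Hence one block $I$ satisfies $\E_+X_+\le2qn$, where $X_\pm=\sum_{t\in I}\gap_\pm(\w_t)$.

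Let $\mathbb P_-$ be the law of the transcript when the losses in $I$ are drawn from $\D_-$ instead. For signs with means $F_\pm\in[-1/2,1/2]$, the KL divergence is at most the $\chi^2$ divergence $(F_+-F_-)^2/(1-F_-^2)\le\frac43(F_+-F_-)^2$. The chain rule gives
\[
\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le\tfrac43\min\bigl\{n\eps^{1/a},\ 32\,qn\,\eps^{1/b}\bigr\}<\tfrac12.
\]
By Pinsker's inequality, the measure $\mathbb P_+\wedge\mathbb P_-$ has mass at least $1/2$. Since $X_\pm\ge0$,
\[
\E_+X_++\E_-X_-\ge\int(X_++X_-)\,d(\mathbb P_+\wedge\mathbb P_-)\ge\frac{\eps n}{40}.
\]
Each term on the left is an average, over loss sequences, of the regret on $I$ against a fixed point. Some fixed sequence therefore has $\Reg_A(I)\ge\eps n/80$. This is \eqref{eq:lower} with $c=1/16000$.

In particular every learner has $\phi(n)>0$, and we may take $q=\phi(T)/T$. Every interval splits into at most $\lceil T/n\rceil\le2T/n$ pieces of length at most $n$, so $\phi(n)\ge qn/2$. Averaging this with \eqref{eq:lower} gives $\phi(n)\ge\frac c2n\psi_q(n)$. Only $1$-smooth losses were used.
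\end{proof}

\section{Proofs for the Upper Bound}\label{app:upper}

\subsection{Technical lemmas}

Recall that $GD=1$, so $G\le1/2$ and each loss varies by at most $1$ on $\K$. For any fixed $C_1$, a large enough $C_0$ ensures
\begin{equation}\label{eq:Lambda}
\Lambda\ge C_1d^{7.5}\log(\Lambda T).
\end{equation}
Each appeal below to the size of $\Lambda$ is an instance of \eqref{eq:Lambda}. We use two known results. Let $\K_\delta=\{x:x+\delta\B_d\subseteq\K\}$.

\begin{lemma}[{\citealp{flaxman2005}; \citealp[Lemma~1]{lu2026}}]\label{lem:smooth}
Extend a loss $f$ to a convex $G$-Lipschitz function on $\mathbb R^d$, and let $\widetilde f_\delta(x)=\E f(x+\delta V)$. Then $\widetilde f_\delta$ is convex and continuously differentiable, with
\[
\nabla\widetilde f_\delta(x)=\frac d{2\delta}\,\E\bigl[(f(x+\delta U)-f(x-\delta U))U\bigr].
\]
If $x\in\K_\delta$, $\delta\le1$, and $o$ is the outcome of the duel $x\pm\delta U$, then $\|\E[-d\,oU/(2\gamma\delta)]-\nabla\widetilde f_\delta(x)\|\le2MG^2\delta/\gamma$.
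\end{lemma}

\begin{lemma}[{\citealp[Theorem~1]{bubeck2016}}]\label{lem:BE}
There is a universal $c_0>0$ with the following property. Let $\K'\subset\mathbb R^d$ be a convex body of diameter at most $1$, let $g:\K'\to[0,\infty)$ be convex and $1$-Lipschitz, and let $s_0>0$. There is a probability measure $\nu$ on $\K'$ such that every convex $1$-Lipschitz $g':\K'\to\mathbb R$ with $\min g'<-s_0$ satisfies
\[
\nu\Bigl\{x:|g(x)-g'(x)|>\frac{c_0\max\{s_0,g(x)\}}{d^{7.5}\log(1+d/s_0)}\Bigr\}>\frac{c_0}{d^3\log(1+d/s_0)}.
\]
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:probe}}

\begin{proof}
For $\w=(x,y)$, take $\omega=-1/\gamma$ and apply \eqref{eq:taylor}.

For the spherical version, let $J=1+\lceil2\log_2(1/r)\rceil$ and $\delta_j=2^{j-J}r$ for $1\le j\le J$. Then $\delta_1\le r^3$ and $\sum_j\delta_j\le2r\le1$. Draw independent uniform ball points $V_1,\dots,V_J$ and set
\[
Y_j(v)=v+\sum_{i\le j}\delta_i(V_i-v),\qquad v\in\{x,y\}.
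\]
For any values of the $V_i$ in $\B_d$, this point lies in $\K$ by convexity, and it is within $2rD+r\le3rD$ of $y$. Consider the $2J-1$ steps of the chain
\[
Y_1(x),\dots,Y_J(x),\,Y_J(y),\dots,Y_1(y).
\]
Give index $j$ to a step between levels $j$ and $j+1$, and index $J$ to the middle step. A step of index $j$ goes from $A+\delta_jV_j$ to $B+\delta_jV_j$, where $A,B\in\K_{\delta_j}$ do not depend on $V_j$ and $\|A-B\|\le2D\delta_j$. Let $C$ be uniform on $[A,B]$. By Lemma~\ref{lem:smooth}, the expected decrease of $f$ along this step is
\[
\E\bigl[\widetilde f_{\delta_j}(A)-\widetilde f_{\delta_j}(B)\bigr]
=\E\Bigl[\frac{d\ip U{A-B}}{2\delta_j}\bigl(f(C+\delta_jU)-f(C-\delta_jU)\bigr)\Bigr].
\]
Choose a step uniformly at random, query $C\pm\delta_jU$, and set $\omega=-(2J-1)\,d\ip U{A-B}/(2\gamma\delta_j)$. This is a spherical duel, and $|\omega|\le2JdD/\gamma\le\Lambda$. Both queries are within $3rD$ of $y$, so $f(\w)\le f(y)+3r$.

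If $\rho(z)$ is replaced by $-\gamma z$, the expectation in the lemma telescopes to $\E[f(Y_1(x))-f(Y_1(y))]$, which is within $2\delta_1\le2r^k$ of $f(x)-f(y)$. By \eqref{eq:taylor}, the replacement changes it by at most $(2JdD/\gamma)M_k(2Gr)^k$. Since $J=\mathcal O(\log(\Lambda T))$, the total error is at most $\Lambda r^k$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:round}}

\begin{proof}
Write $\avg_A$ for the $\mu$-average over a set $A$ of hypotheses. Let $\bar\eps=\sum_z\mu_z\eps_z$ and $\mathcal B=\{z:\eps_z\le2\bar\eps\}$, so that $\mu(\mathcal B)\ge1/2$. Let $x_0$ minimize $\avg_{\mathcal B}f_z$ over $\K$, and define
\[
g_z=f_z-f_z(x_0),\qquad g=\avg_{\mathcal B}g_z\ge0,\qquad y_z=-g_z(u_z)\le1,\qquad R=\sum_z\mu_zy_z.
\]
If $R\le8\bar\eps$, the pair $(x_0,x_0)$ proves the lemma. Assume from now on that $R>8\bar\eps\ge8q$.

\paragraph{Step 1: Choosing a scale.}
The hypotheses with $y_z\le\max\{2\eps_z,R/2\}$ contribute at most $2\bar\eps+R/2<3R/4$ to $R$. Sort the others into classes $y_z\in(\Delta,2\Delta]$, where $\Delta\in\{R/2,R,2R,\dots\}$ and $\Delta<1$. Since $R>8/T$, there are at most $\log_2T$ classes. One class $S$, with parameter $\Delta$, therefore has
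\[
\mu(S)\ge\frac R{8\Delta\log_2T}\ge\frac R{\Lambda\Delta}.
\]
For $z\in S$ we have $\eps_z<y_z/2\le\Delta$, and for $z\in\mathcal B$ we have $\eps_z<R/4<\Delta$. Hence $\eta(\eps_z)\le\eta(\Delta)$ on $S\cup\mathcal B$.

\paragraph{Step 2: Choosing a nearby point.}
Let $\tau=\tau(\Delta)\ge1/T$, $r=\tau/\Lambda^4$, $s_0=\tau^k/\Lambda^5$, and $\K'=\K\cap(x_0+r\B_d)$. We claim that $\min_{\K'}g_z<-s_0$ for each $z\in S$.

In (C2) and (C3), $\Delta=\tau^{k-1}$, and convexity gives $g_z(x_0+\frac rD(u_z-x_0))<-r\Delta/D\le-s_0$. In (SC), $\Delta=\tau^2$. Put $L=\|u_z-x_0\|$. If $L\le2r$, the midpoint of $x_0$ and $u_z$ lies in $\K'$ and has value below $-\Delta/2\le-s_0$. Otherwise $r/L<1/2$, and strong convexity gives
\[
g_z\Bigl(x_0+\frac rL(u_z-x_0)\Bigr)<-r\Bigl(\frac\Delta L+\frac{\sigma L}4\Bigr)\le-r\sqrt{\sigma\Delta}\le-s_0.
\]
This proves the claim.

Apply Lemma~\ref{lem:BE} to $g$ on $\K'$. Since $s_0\ge T^{-3}\Lambda^{-5}$, both factors in that lemma are at least $1/\Lambda$. Averaging over $z\in S$ and $x\sim\nu$ yields a point $x\in\K'$ and a set $S'\subseteq S$ such that, with $s=\max\{s_0,g(x)\}$,
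\begin{equation}\label{eq:good}
\mu(S')\ge\frac R{\Lambda^2\Delta},\qquad |g_z(x)-g(x)|>\frac s\Lambda\quad\text{for }z\in S'.
\end{equation}

\paragraph{Step 3: Information.}
Let $(\w,\omega)$ be the probe of Lemma~\ref{lem:probe} for $(x,x_0)$, of the type required by the row. Set
\[
\mathcal I=\sum_z\mu_z\frac{\E(F_z(\w)-m(\w))^2}{\eta(\eps_z)},\qquad e_z=\E\bigl[\omega\,(F_z(\w)-m(\w))\bigr].
\]
The number $e_z+\E[\omega\,m(\w)]$ is within $\Lambda r^k\le s_0/\Lambda^2\le s/(4\Lambda)$ of $g_z(x)$. Subtracting the average over $\mathcal B$ cancels the term in $m$. So, for every $z$,
\begin{equation}\label{eq:dev}
|g_z(x)-g(x)|\le|e_z|+\avg_{\mathcal B}|e|+\frac s{2\Lambda}.
\end{equation}
If $\eta(\eps_z)\le\bar\eta$ on a set $A$, then $|\omega|\le\Lambda$ and Cauchy--Schwarz give
\begin{equation}\label{eq:cs}
\avg_A|e|\le\Lambda\sqrt{\bar\eta\,\mathcal I/\mu(A)}.
\end{equation}
Average \eqref{eq:dev} over $S'$, and use \eqref{eq:good} and \eqref{eq:cs} with $A=S'$ and $A=\mathcal B$. This gives $s/(2\Lambda)\le3\Lambda\sqrt{\eta(\Delta)\mathcal I/\mu(S')}$, and hence
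\[
\mathcal I\ge\frac{Rs^2}{36\Lambda^6\Delta\,\eta(\Delta)}=\frac{\Lambda^{11}Rs^2}{36\min\{\Delta^{1/a},\,q\Delta^{1/b}\}}.
\]
Now use \eqref{eq:exponents}, $s\ge\tau^k/\Lambda^5$, $R\ge q$ and $\Lambda\ge3600$. The first term of the minimum gives $\mathcal I\ge100R$. The second gives $\mathcal I\ge100s$ in the general rows and $\mathcal I\ge100\tau\ge100r$ in the spherical rows.

\paragraph{Step 4: Cost.}
It remains to show that $\sum_z\mu_z\E[f_z(\w)-f_z(u_z)]=R+\sum_z\mu_z\E g_z(\w)$ is at most $\mathcal I/2$. For the spherical probe it is at most $R+3r\le\mathcal I/25$. For the pair $(x,x_0)$ it equals $R+\frac12\sum_z\mu_zg_z(x)$. Average \eqref{eq:dev} over all hypotheses and use \eqref{eq:cs} with $\bar\eta=\eta(1)=q\Lambda^{-17}$:
\[
\sum_z\mu_zg_z(x)\le2s+3\Lambda\sqrt{\eta(1)\mathcal I}\le2s+\sqrt{q\mathcal I}\le\frac{\mathcal I}{50}+\frac{\mathcal I}{10}.
\]
The last step uses $q\le R\le\mathcal I/100$. The total is again below $\mathcal I/2$.
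\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Regret on $I$ never exceeds $|I|$, so only intervals with $\psi_q(|I|)<1$ matter. We may assume there is one, which forces $q\in[1/T,1]$. Fix the link. Let $\mathcal Z$ consist of all $z=(I,u)$ where $I$ is such an interval and $u$ lies in a fixed $(D/T)$-net of $\K$ of size at most $(3T)^d$. Put
\[
\eps_z=\psi_q(|I|),\qquad \theta_z=1/\eta(\eps_z),\qquad W=\sum_z\theta_z.
\]
By \eqref{eq:psi}, both $\eps_z^{1/a}$ and $q\eps_z^{1/b}$ are at least $1/|I|$. Hence $\theta_z\le\Lambda^{17}|I|\eps_z$, and $0\le\log W\le\Lambda$. For a learner, a loss sequence and $z=(I,u)$, define the payoff
\[
\mathcal V=\Reg(u,I)-8\eps_z|I|-\theta_z\log W.
\]
We consider only learners of the required type whose two queries are always within distance $1$ of each other.

\paragraph{Bayesian bound.}
Fix a finitely supported prior on $(f_1,\dots,f_T,Z)$, where $Z=(I,u)\in\mathcal Z$. Before round $t$, let $p_t$ be the posterior of $Z$, let $\D_z$ be the posterior law of $f_t$ given $Z=z$, and let $m=\sum_zp_t(z)F_z$. Define
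\[
\Psi_t=\sum_z\theta_z\,p_t(z)\log\frac1{p_t(z)}\ge0.
\]
Given the past, the choice of $\w_t$ is independent of the losses and $Z$. Let $Q_z$ and $Q$ be the laws of signs with means $F_z(\w_t)$ and $m(\w_t)$. Bayes' rule gives $p_{t+1}(z)=p_t(z)Q_z(o_t)/Q(o_t)$. Taking the expectation over $o_t$ and using Pinsker's inequality,
\[
\Psi_t-\E[\Psi_{t+1}\mid\text{past},\w_t]=\sum_z\theta_zp_t(z)\,\mathrm{KL}(Q_z\|Q)\ge\sum_{z:\,t\in I}p_t(z)\frac{(F_z(\w_t)-m(\w_t))^2}{2\eta(\eps_z)}.
\]
Draw $\w_t$ from Lemma~\ref{lem:round} with $\mu=p_t(\,\cdot\mid t\in I)$, or play $(0,0)$ if $p_t(t\in I)=0$. This choice can be made measurable at a cost of $1/T$ per round. Indeed, for a fixed law of the pair, $p_t(t\in I)$ times the left side of Lemma~\ref{lem:round} is continuous in the joint posterior. That posterior ranges over a compact simplex, so finitely many laws suffice. We obtain
\[
\E\bigl[\mathbf 1\{t\in I\}\bigl(f_t(\w_t)-f_t(u)-8\eps_Z\bigr)\bigr]\le\E[\Psi_t-\Psi_{t+1}]+\frac1T.
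\]
The inequality $p\log(1/p)\le p\log W+1/W$ gives $\Psi_1\le\E[\theta_Z]\log W+1$. Summing over $t$ shows that this learner has $\E\mathcal V\le2$.

\paragraph{Removing the prior.}
Normalize $f_t(0)=0$, which changes neither feedback nor regret. By the Arzel\`a--Ascoli theorem, the loss sequences have a finite $\zeta$-net in the supremum norm for every $\zeta>0$. The link is Lipschitz on $[-2G,2G]$. Coupling the bits therefore shows that moving to the net changes the regret of any of our learners by $\mathcal O(\zeta T^2)$. Choose $\zeta$ so that this is at most $1$, and let $\Omega$ be the product of the net with $\mathcal Z$.

The payoff vectors of learners form a convex subset of $\mathbb R^\Omega$, since a mixture of learners of one type has that type. If this set missed $(-\infty,3)^\Omega$, a separating hyperplane would give a prior on $\Omega$ under which every learner has $\E\mathcal V\ge3$. This contradicts the Bayesian bound. So one learner has $\mathcal V<3$ on $\Omega$, and $\mathcal V<4$ for all loss sequences. Rounding the comparator to the net costs at most $1$. Since $|I|\psi_q(|I|)\ge1$,
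\[
\Reg_A(I)\le(8+\Lambda^{18})\,|I|\psi_q(|I|)+5\le2\Lambda^{18}|I|\psi_q(|I|).\qedhere
\]
\end{proof}

\section{Proofs for the Consequences}\label{app:cons}

\subsection{Proofs of Corollaries~\ref{cor:price}--\ref{cor:profile}}

\begin{proof}
For Corollary~\ref{cor:price}, let $q=T^{-a/(1+a)}$, so that $qT^a=q^{-a}=T^{a^2/(1+a)}$. Since $b\ge a$, we have $\min\{1,(qn)^{-b}\}\le(qn)^{-a}$. Thus $\psi_q(n)\le3q^{-a}n^{-a}$ for $n\le T$, and Theorem~\ref{thm:upper} gives the upper bound. Conversely, suppose $\Gamma_T\le q^{-a}$. Then static regret is at most $qT$, and \eqref{eq:lower} with $n=\lfloor1/q\rfloor$ gives $\Gamma_T\ge cn^a\ge\frac c2q^{-a}$.

For Corollary~\ref{cor:static}, \eqref{eq:lower} with $n=T$ shows that a static bound $qT$ requires $q\ge c\min\{1,T^{-a}+(qT)^{-b}\}$, so $q=\Omega(q_*)$. Also $\psi_{q_*}(T)\le3q_*$, so Theorem~\ref{thm:upper} matches it.

For Corollary~\ref{cor:profile}, apply \eqref{eq:lower} with $q=\tO(q_*)$ and Theorem~\ref{thm:upper} with $q=q_*$. The two bounds agree because $q_*\le n^{-a}+(q_*n)^{-b}$ for $n\le T$. Substituting the exponents gives the entries of Table~\ref{tab:main}.
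\end{proof}

\subsection{Proof of Theorem~\ref{thm:multi}}

\begin{proof}
Fix a round, write $f=f_t$, and let $\E_t$ denote expectation given the past. Put $\bar f=\sum_j\lambda_jf(x_j)$ and $\beta_i=\frac12\eta_iD^2\|g_i\|^2$.

\paragraph{Estimates.}
Let $f^i(v)=\widetilde f_{\delta_i}((1-\delta_i)v)$. This function is convex, and $|f^i-f|\le\delta_i$ on $\K$. By Lemma~\ref{lem:smooth}, given $\iota=i$ and $v$, the mean of $\widehat g$ is within $(\kappa-2)\delta_i/D$ of $\nabla f^i(v)$. Integrating along the segment on tails, and using convexity on heads, gives for every $u\in\K$
\begin{equation}\label{eq:est}
\bigl|\E_th_i-(\bar f-f(x_i))\bigr|\le\kappa\delta_i,\qquad f(x_i)-f(u)\le\E_t\ip{g_i}{x_i-u}+\kappa\delta_i.
\end{equation}
The queries are convex combinations of $v$ and points of $\B_d$. They are therefore feasible and within $\delta_\iota D$ of $v$. By convexity and the definition of $p$,
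\[
\E_tf(\w_t)\le\tfrac34\sum_ip_if(x_i)+\tfrac14\bar f+\sum_ip_i\delta_i\le\bar f+\bar\delta+2q.
\]
Combining this with \eqref{eq:est} and the definition of $y_i$ gives, for every $i$,
\begin{equation}\label{eq:perround}
\E_tf(\w_t)-f(u_t)\le\E_t\bigl[y_i+\ip{g_i}{x_i-u_t}-\beta_i\bigr]+(3\kappa+1)\delta_i+3q.
\end{equation}

\paragraph{Potential.}
Both $|h_i|$ and $D\|g_i\|$ are at most $2H/(p_i\delta_i)$. They vanish outside two disjoint events of probability $p_i/2$ each. Since $p_i\ge q/N$, we have $\eta_i\cdot2H/(p_i\delta_i)\le1/12$. Hence $\beta_i\le D\|g_i\|$ and
\[
|y_i|\le H+\frac{2H}{p_i\delta_i}\mathbf 1\{\iota=i\},\qquad \eta_i|y_i|\le1,\qquad
\E_t\beta_i\le\frac q{24Np_i},\qquad \eta_i\E_ty_i^2\le\frac{10q}{24Np_i}.
\]
By \eqref{eq:est}, $\sum_i\lambda_i\E_th_i\le\kappa\bar\delta$. Also $\lambda_i\le2p_i$. Therefore
\[
\sum_i\lambda_i\E_t\bigl[y_i+\eta_iy_i^2\bigr]\le\kappa\bar\delta+\bar\delta-(\kappa+1)\bar\delta-q+\frac{22q}{24}\le0.
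\]
Now $e^x\le1+x+x^2$ for $|x|\le1$, and $\lambda_i$ is proportional to $\eta_iW_i$. So $\E_t\sum_iW_ie^{\eta_iy_i}\le\sum_iW_i$, and the expected total weight never exceeds $N(T+1)$. Every weight is at least $1$ at the start of $I$, so $W_i\ge\exp(\eta_i\sum_{t\in I}y_{t,i})$ at its end. Jensen's inequality gives
\begin{equation}\label{eq:score}
\E\sum_{t\in I}y_{t,i}\le\frac{\log(N(T+1))}{\eta_i}.
\end{equation}

\paragraph{Expert regret and tuning.}
Projection is nonexpansive, so
\[
\ip{g_{t,i}}{x_{t,i}-u_t}-\beta_{t,i}\le\frac{\|x_{t,i}-u_t\|^2-\|x_{t+1,i}-u_t\|^2}{2\eta_iD^2}.
\]
The numerators sum over $I$ to at most $D^2+2DP$. With \eqref{eq:perround} and \eqref{eq:score}, for every $i$,
\[
\Reg((u_t),I)\le3qn+(3\kappa+1)\delta_in+\frac{24NH^2}{q\,\delta_i^2}\Bigl(\log(N(T+1))+\frac12+\frac PD\Bigr).
\]
Let $\delta_*=(d^2\ell_T(\ell_T+P/D)/(qn))^{1/3}\ge T^{-1/3}$. If $\delta_*\ge1/2$, the claim follows because regret is at most $n$. Otherwise choose $i$ with $\delta_i\in[\delta_*/2,\delta_*]$, and use $H=\mathcal O(d)$ and $N=\mathcal O(\ell_T)$.
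\end{proof}

\end{document}
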